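# Sequential sampling of pass/fail boundaries via SIEVE: sharp worst-case sample counts in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

SIEVE samples the midpoint of the Delaunay edge with the largest sum of length and weighted response difference. We ask what this rule costs for a noise-free pass/fail response, when the weight is large enough that it always bisects a longest edge with different outcomes at its ends. In dimension $d$, for any failure region kept away from the boundary of the domain, $O(h^{-(d+1)})$ steps bring all such edges down to length $h$. Suppose the region is star-shaped with a $C^{1,\alpha}$ boundary (Lipschitz if $\alpha=0$) and the initial design has a point well inside it. Then $O(h^{-(d-\alpha)})$ steps suffice for $\alpha<1$, and $O(h^{-(d-1)}\log(1/h))$ for $\alpha=1$. In the plane all these bounds, including the logarithm, are attained from suitably chosen initial designs of $O(1/h)$ points. On these planar classes SIEVE beats every one-shot design when $\alpha>0$, while its worst case matches a full grid when $\alpha=0$. Without a regularity bound it can be worse than the grid.

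**KEYWORDS**

adaptive sampling, boundary estimation, Delaunay triangulation, sample complexity

## 1 | INTRODUCTION

Many engineering experiments return only a verdict. An engine either knocks or runs cleanly at a given speed and torque, and a detector carried by a robot declares a site contaminated or safe. The object to be estimated is then a failure region. A *one-shot* design must spread its points over the whole domain, so a grid of resolution $h$ has about $h^{-d}$ points. A *sequential* design can hope to follow the boundary of the region with about $h^{-(d-1)}$ points.

The SIEVE method of Benevento et al.<sup>1</sup> is a natural candidate for this task. It fits no model while sampling, and it favors Delaunay edges across which the response changes. Its original analysis concerns Lipschitz responses and gives no rate. For a pass/fail response in one dimension, SIEVE reduces to bisection. In higher dimensions, each new point rewires the triangulation and may create edges longer than the one just removed. How many experiments does SIEVE need to resolve a boundary?

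The closest earlier work is that of Takikawa et al.,<sup>2</sup> who split Delaunay edges crossing a surface in batches and report large savings experimentally. Tinarrage<sup>3</sup> proves contraction when the midpoints of *all* Delaunay edges are inserted at once, and Rivara<sup>4</sup> bisects edges that are longest in both adjacent triangles. The classical size bounds for Delaunay refinement<sup>5–7</sup> rely on new points being far from old ones, which fails here. Minimax rates for boundary estimation are known for passive designs<sup>8</sup> and for purpose-built active methods,<sup>9,10</sup> but they say nothing about how fast this particular rule is. We know of no earlier bound on its sample count.

Table 1 gives our answer. The exponent depends on the smoothness of the boundary and crosses the exponent of the grid at Lipschitz regularity. The upper bounds hold in every dimension. The matching lower bounds are planar and use initial designs that depend on $h$. They come from two families of runs that we determine exactly, whatever the tie-breaking rule.

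**TABLE 1** Steps needed to reach resolution $h$. The last three rows assume a star-shaped region and an initial point well inside it.

| Boundary | Any $d\ge2$ | Worst case for $d=2$ |
|---|---|---|
| Arbitrary | $O(h^{-(d+1)})$ | $\Theta(h^{-3})$ |
| Lipschitz | $O(h^{-d})$ | $\Theta(h^{-2})$ |
| $C^{1,\alpha}$, $0<\alpha<1$ | $O(h^{-(d-\alpha)})$ | $\Theta(h^{-(2-\alpha)})$ |
| $C^{1,1}$ | $O(h^{-(d-1)}\log(1/h))$ | $\Theta(h^{-1}\log(1/h))$ |

Sections 2 and 3 describe the setting and the sampling rule. Section 4 gives the main theorems, and Section 5 compares SIEVE with other designs. Section 6 constructs the worst cases, and Section 7 concludes. The longer proofs are in the appendices.

## 2 | PROBLEM SETTING

Let $d\ge2$ and $\mathcal D=[-2,2]^d$, with diameter $\Delta$. The unknown failure region is a set $K\subset\{\|x\|\le3/2\}$, and we observe $f=\mathbf 1_K$ without noise. Points of $K$ *fail* and all others *pass*.

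The initial design, or *pilot*, is a finite set $X_0\subset\mathcal D$ containing the vertices of $\mathcal D$ and at least one failing point. We write $X_t$ for the sample after $t$ steps, and $\hat f_t$ for the piecewise linear interpolant of the data on a Delaunay triangulation of $X_t$. Any such triangulation may be used if there are several. An edge or simplex is *mixed* if it has both a passing and a failing vertex.

Some results need the following regularity condition, with fixed $\alpha\in[0,1]$ and $M\ge3$.

**Assumption 1.** The region is $K=\{\varphi\le1\}$, where $\varphi$ is positively homogeneous of degree one, $M$-Lipschitz, and satisfies $\varphi(x)\ge\frac23\|x\|$. If $\alpha>0$, then $\varphi$ is also $C^1$ away from the origin, and $\|\nabla\varphi(x)-\nabla\varphi(x')\|\le M\|x-x'\|^\alpha$ for unit vectors $x,x'$.

We denote this class by $\mathcal K_\alpha$. A pilot is *anchored* if it contains a point with $\varphi\le4/5$, for example the origin. Positive constants $c,C$ depend only on $d,\alpha,M$ and may change between occurrences.

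We will use one family of planar examples twice. Start from a centered disc with radius in $[1,5/4]$. Add to its radial function disjoint rescaled copies of a fixed smooth bump, each of width $w\le1$ and of height at most $\kappa_0w^{1+\alpha}$ in absolute value. The perturbation has $C^{1,\alpha}$ norm $O(\kappa_0)$, so the resulting region is in $\mathcal K_\alpha$ when $\kappa_0$ is a small constant.

## 3 | SIEVE FOR PASS/FAIL RESPONSES

SIEVE bisects a Delaunay edge $ab$ that maximizes $\|a-b\|+\lambda|f(a)-f(b)|$. We take $\lambda\ge\Delta$, so that every mixed edge outscores every other edge. A mixed edge always exists because the triangulation is connected.

**ALGORITHM 1** SIEVE for a pass/fail response.

> **Initialization:** Observe $f$ on $X_0$.
>
> **for** $t=0,1,2,\dots$
>
> **Sampling:** Choose any longest mixed Delaunay edge of $X_t$. Let $\ell_t$ be its length and $m_t$ its midpoint.
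>
> **Measurement:** Observe $f(m_t)$, set $X_{t+1}=X_t\cup\{m_t\}$, and update the triangulation.

The lengths $\ell_t$ need not decrease. We therefore count all the long steps:
$$N(h)=\#\{t:\ell_t>h\}.$$
In particular, $\ell_t\le h$ for some $t\le N(h)$.

Two observations guide the analysis. First, if an edge of length $\ell$ lies on an empty sphere of radius $r\gg\ell$, its midpoint is only about $\ell^2/r$ inside the sphere. It may thus nearly repeat an old experiment. Second, this small gain in distance is felt throughout a tube of length about $r$ and width about $\ell$. The total gain is of order $\ell^{d+1}$, whatever $r$ is.

*Remark 1.* The guideline in Equation (2) of Ref. 1 sets $\lambda$ to the reciprocal of the shortest mixed edge length. A closest passing–failing pair is always a Delaunay edge. The guideline therefore gives $\lambda\ge\Delta$ once such a pair is within $1/\Delta$, as in all our examples.

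*Remark 2.* For any fixed $\lambda>0$, a selected mixed edge is a longest mixed edge, and the proofs of Theorems 1 and 2 bound the number of such steps without change. In the plane there are only $O(1+\lambda^{-2})$ other steps. Indeed, a selected unmixed edge is a longest edge of the triangulation and is longer than $\lambda$. If it is interior, its opposite angles lie between $60^\circ$ and $120^\circ$, as for Rivara's terminal edges,<sup>4</sup> so its midpoint is at least $\lambda/4$ from all earlier samples. Otherwise its midpoint is at least $\lambda/2$ from the earlier samples on the same side of $\mathcal D$.

## 4 | THEORETICAL ANALYSIS OF SIEVE

### 4.1 | Convergence for arbitrary regions

Put $g_t(p)=\operatorname{dist}(p,X_t)$ and $\Omega=\{\|p\|\le2\Delta^2\}$. The following lemma makes the second observation precise.

**Lemma 1.** For each step $t$ there is a set $U_t\subset\Omega$ such that
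$$\int_{U_t}(g_t-g_{t+1})\,dp\ \ge\ c\,\ell_t^{d+1},\tag{1}$$
$$\operatorname{dist}(p,\partial K)^2\le g_{t+1}(p)^2+\ell_t^2\qquad(p\in U_t).\tag{2}$$

*Proof.* Let $ab$ be the bisected edge, with $a\in K$, length $\ell$ and midpoint $m$. Some open ball containing no sample has $a$ and $b$ on its boundary. Write $m+u$ for its center and $r$ for its radius. Then $u\perp b-a$ and $r^2=\|u\|^2+\ell^2/4$.

Let $\nu$ be the unit vector from $a$ toward the center. Since $a+\nu/2\in\mathcal D$, some vertex $z$ of $\mathcal D$ has $(z-a)\cdot\nu\ge1/2$. As $z$ is outside the open ball,
$$\Delta^2\ge\|z-a\|^2\ge2r\,(z-a)\cdot\nu\ge r.$$

Define
$$U_t=\{m+su+w:\ 1/4\le s\le1/2,\ \|w\|\le\ell/8\}.$$
Its volume is at least $c\,\ell^{d-1}r$. Its points satisfy $\|p-m\|\le3r/4$, so $U_t\subset\Omega$.

For $x\in X_t$ and $v=x-m$, emptiness of the ball gives $\|v\|^2-2v\cdot u\ge\ell^2/4$. Hence, for $p\in U_t$,
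$$
\begin{aligned}
\|p-x\|^2-\|p-m\|^2&=s\,(\|v\|^2-2v\cdot u)+(1-s)\|v\|^2-2v\cdot w\\
&\ge\frac{s\ell^2}4-\frac{\|w\|^2}{1-s}\ \ge\ \frac{\ell^2}{32}.
\end{aligned}
$$
Thus $g_{t+1}(p)=\|p-m\|$. Since $\|p-m\|^2+\ell^2/32\le r^2$, we also get $g_t(p)-g_{t+1}(p)\ge\ell^2/(64r)$. This proves (1).

The edge contains a point $q\in\partial K$, and
$$\|p-q\|^2=\|p-m\|^2+\|q-m\|^2-2(q-m)\cdot w\le\|p-m\|^2+\ell^2.$$
This proves (2). □

**Theorem 1.** For every region $K$ and every pilot as in Section 2,
$$\sum_{t\ge0}\ell_t^{d+1}\le C.$$
In particular, $\ell_t\to0$ and $N(h)\le Ch^{-(d+1)}$.

*Proof.* The functions $g_t$ are nonincreasing in $t$. Summing (1) gives $c\sum_t\ell_t^{d+1}\le\int_\Omega g_0\le C$. □

### 4.2 | Sample complexity for regular boundaries

Under Assumption 1, short mixed edges guarantee that no part of the boundary has been missed.

**Lemma 2.** Let $K\in\mathcal K_0$. Suppose a sample contains an anchored pilot and all its mixed edges have length at most $\ell<1/(10M)$. Then its interpolant $\hat f$ equals $f$ outside $\{|\varphi-1|\le2M\ell\}$. Moreover, every $q\in\partial K$ has both a passing and a failing sample within distance $4M\ell$.

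*Proof.* Let $Z$ be the union of the mixed simplices. Each has diameter at most $2\ell$ and meets $\partial K$, so $|\varphi-1|\le2M\ell$ on $Z$. Off $Z$, the continuous function $\hat f$ takes only the values 0 and 1.

The set $\{\varphi<1-2M\ell\}$ is star-shaped and contains the anchor, so $\hat f=1$ there. The set $\{x\in\mathcal D:\varphi>1+2M\ell\}$ contains $\partial\mathcal D$ and is connected to it along rays, so $\hat f=0$ there.

The ray from the origin through $q$ must therefore meet $Z$, at a point $z=\varphi(z)q$. We have $\|z-q\|\le3M\ell$, and the vertices of a mixed simplex lie within $2\ell$ of $z$. □

**Theorem 2.** Let $K\in\mathcal K_\alpha$ and let the pilot be anchored. Then $\|\hat f_t-f\|_{L^1}\le C\ell_t$ for all $t$, and for $0<h\le1/2$,
$$
N(h)\le
\begin{cases}
C\,h^{-(d-\alpha)},&0\le\alpha<1,\\
C\,h^{-(d-1)}\log(1/h),&\alpha=1.
\end{cases}
$$

The proof is in Appendix A. By Lemma 2, resolution $h$ requires at least $ch^{-(d-1)}$ samples in total, so the last bound is within a logarithm of the best possible in every dimension. In the plane, none of the bounds can be improved.

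**Theorem 3.** Let $d=2$ and let $h$ be sufficiently small. In each case below there are a region $K$ and a pilot of at most $C/h$ points, with $\ell_0\le2h$, such that under every tie-breaking rule
$$\ell_t>h\quad\text{and}\quad\|\hat f_t-f\|_{L^1}\ge ch\qquad\text{for all }t<t_*.$$

(a) With no regularity bound on $K$, one can take $t_*=ch^{-3}$.

(b) For $0\le\alpha<1$, with $K\in\mathcal K_\alpha$ and an anchored pilot, one can take $t_*=ch^{-(2-\alpha)}$.

(c) With $K$ the unit disc and an anchored pilot, one can take $t_*=ch^{-1}\log(1/h)$.

The entire cost is thus spent on improving the resolution by a factor of at most two. Section 6 gives the constructions.

## 5 | COMPARISON WITH OTHER DESIGNS

### 5.1 | One-shot designs

Let $d=2$. Define $S_\alpha(\varepsilon)$ as the worst-case first step at which $\|\hat f_t-f\|_{L^1}\le\varepsilon$, over $K\in\mathcal K_\alpha$, anchored pilots and tie-breaking rules.

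**Corollary 1.** As $\varepsilon\to0$, $S_\alpha(\varepsilon)$ has order $\varepsilon^{-(2-\alpha)}$ for $\alpha<1$, and order $\varepsilon^{-1}\log(1/\varepsilon)$ for $\alpha=1$. A fixed design that attains error $\varepsilon$ on all of $\mathcal K_\alpha$, with any estimator, has at least $c\,\varepsilon^{-(2+\alpha)/(1+\alpha)}$ points.

*Proof.* The first claim follows from Theorems 2 and 3. The second is the classical bump argument.<sup>8</sup> Put $w=2\pi/n$ and $a=\kappa_0w^{1+\alpha}$. The annulus $1<\|x\|\le5/4$ contains at least $1/(5a)$ disjoint rings of width $a$. Cut each into $n$ equal sectors.

If the design has fewer than $n/(10a)$ points, then at least half the sectors of some ring are empty. Compare the disc enclosed by that ring with the same disc carrying a bump of height $a$ in each empty sector. Both are in $\mathcal K_\alpha$ and give the same data, but they differ by area at least $ca$. Take the largest $n$ with $ca>2\varepsilon$. □

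The two exponents differ by $\alpha^2/(1+\alpha)$. Hence SIEVE, started from the four vertices and the origin, beats every one-shot design by a power of $\varepsilon$ whenever $\alpha>0$. For $\alpha=0$, its worst case has the order $\varepsilon^{-2}$ that a regular grid attains by Lemma 2.

### 5.2 | Moving off the midpoint

Benevento et al. suggest sampling inside the simplices as future work. A small displacement in the spirit of Üngör's off-centers<sup>6</sup> removes the losses in Theorem 3.

**Proposition 1.** Modify Algorithm 1 by moving $m_t$ a distance $\ell_t/(4\Delta)$ toward the center of an empty ball through the ends of the edge, stopping at the center if it is reached. Then $N(h)\le Ch^{-d}$ for every $K$, and $N(h)\le Ch^{-(d-1)}$ for $K\in\mathcal K_0$.

*Proof.* The midpoint is at least $1/4$ from $\partial\mathcal D$, so the new point stays in $\mathcal D$. It is at least $\ell_t/(4\Delta)$ from every earlier sample and at most $\ell_t$ from $\partial K$. By packing, the number of steps with $\ell/2<\ell_t\le\ell$ is at most
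$$C\ell^{-d}\operatorname{vol}\{p:\operatorname{dist}(p,\partial K)\le2\ell\}.$$
The volume is bounded, and it is $O(\ell)$ for $K\in\mathcal K_0$. Sum over dyadic $\ell$. □

## 6 | TWO WORST-CASE STUDIES

We identify the plane with $\mathbb C$. Both examples have an angular spacing $\theta\to0$, and all error terms are uniform along the runs.

An edge or triangle is *certified* if some closed disc has its vertices on the boundary and contains no other sample. It then belongs to every Delaunay triangulation.

Let $\gamma_i$ be angles equally spaced by $\theta$ around the circle. A *comb* is a sample made of the following parts.

- The vertices of $\mathcal D$ and a *fence* of points $(1+\theta)e^{\mathrm i\gamma_i}$, all passing.
- For each $i$, a *column*: a nonempty collinear set of points of modulus at least $9/10$, with consecutive gaps $o(\theta)$. It lies within $o(\theta)$ of the ray of angle $\gamma_i$, and its direction is within $o(1)$ of that ray. Its outermost point, the *foot*, is within $o(\theta)$ of $e^{\mathrm i\gamma_i}$. Its innermost point is the *tip*.
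- At most one further point, which fails and has modulus at most $3/4$.

A *tooth* consists of four consecutive columns whose tips have equal moduli up to $o(\theta)$. We require every passing column point to lie in one of the two middle columns of a tooth, and at least one fifth of the feet to fail.

A *cap* of a passing tip $v$ is a fan of certified triangles around $v$, all of whose vertices are tips. The fan must lead from the tip of one adjacent column to the tip of the other.

**Lemma 3.** For small $\theta$, the interpolant of a comb has $L^1$ error at least $c\theta$. If every passing tip has a cap, then every mixed edge longer than $3\theta/2$ belongs to a cap triangle.

The proof is in Appendix B. In both examples we take the largest $n$ for which $3\theta/2\ge h$.

### 6.1 | A gear

Repeatedly replacing a regular $n$-gon by the polygon of its midpoints shrinks it very slowly, by a factor $1-\Theta(n^{-2})$ per round. This iteration goes back at least to Darboux.<sup>11</sup> We need a two-valued version in which the passing points stay hidden behind the failing ones, so that no mixed edge crosses the interior.

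Let $\theta=2\pi/(5n)$ and $\omega=e^{5\mathrm i\theta}$. Let $\mu$ be the root near 1 of
$$16\mu^2+\mu^{-2}=13+4\cos5\theta .$$
This equation says that $|4\mu+\omega/\mu|=|3+2\omega|$. We can thus define a unit complex number $A$ near 1, and a number $B$, by
$$A^2=\frac{4\mu+\omega/\mu}{3+2\omega},\qquad B=2A-\bar A/\mu .$$
Substitution gives $2\mu\bar A=A+\mu\bar B$ and $2\mu\bar B=A+\omega B$. Taylor expansion gives, with errors $O(\theta^3)$,
$$\mu=1-\tfrac53\theta^2,\qquad |B|=1-\tfrac23\theta^2,\qquad\arg A=-\tfrac12\theta,\qquad\arg B=-\tfrac32\theta.\tag{3}$$

For each *cell* $j\in\mathbb Z/n\mathbb Z$, set $A^j_k=\omega^j\mu^kA$ for even $k$ and $A^j_k=\omega^j\mu^k\bar A$ for odd $k$. Define $B^j_k$ from $B$ in the same way. Then, exactly,
$$A^j_k=\frac{A^j_{k-1}+B^j_k}2,\qquad B^j_{k+1}=\frac{A^j_k+B_k^{\,j+(-1)^k}}2.\tag{4}$$

The pilot contains the vertices of $\mathcal D$, the fence at angles $(i+\frac12)\theta$, and five feet per cell:
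$$B^j_0,\quad A^j_{-2},\quad A^j_{-1},\quad B^j_{-1},\quad E^j=\omega^j\mu^{-2}e^{5\mathrm i\theta/2}.$$
Next we choose a set $J$ of cells and integer lifetimes $T_j$, using a small constant $\kappa>0$.

- For part (a), $J$ contains all cells and $T_j=\lfloor\kappa n^2\rfloor$.
- For part (b), $J=\{|j|\le n/4\}$ and $T_j=\min\{\lfloor\kappa n^{1-\alpha}\rfloor,\lfloor n/4\rfloor-|j|\}$ on $J$. We put $T_j=0$ elsewhere and add the anchor $-3/4$ to the pilot.

In both cases $|T_j-T_{j+1}|\le1$ and $\mu^{T_j+1}\ge9/10$.

Fix a smooth function $0\le\chi\le1$ that equals 1 on $[-\frac34,\frac34]$ and vanishes outside $[-\frac54,\frac54]$. Let $K=\{|z|\le\varrho(\arg z)\}$, where, with angles read modulo $2\pi$,
$$\varrho(\gamma)=\mu^{-3}-\sum_{j\in J}\bigl(\mu^{-3}-\mu^{T_j-1/2}\bigr)\chi(\gamma/\theta-5j).$$
All the points $E^j$ and $B^j_k$ with $k\ge-1$ fail. For $k\ge-2$, the point $A^j_k$ passes exactly when $j\in J$ and $k<T_j$.

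**Lemma 4.** For large $n$, SIEVE proceeds in rounds $k=0,1,\dots,\max_jT_j$. In round $k$ it visits, in some order, all cells $j\in J$ with $T_j\ge k$. At each visit it samples $A^j_k$ and then, if $T_j>k$, it samples $B^j_{k+1}$. Throughout these rounds the sample is a comb and $\ell_t>3\theta/2$. Also, $\ell_0=(2+o(1))\theta$.

The proof is in Appendix C.

*Proof of Theorem 3(a,b).* The rounds contain at least $\sum_jT_j$ steps. This is at least $cn^3$ in case (a) and $cn^{2-\alpha}$ in case (b). Lemma 3 gives the error bound.

In case (b), the bumps in $\varrho$ have width of order $\theta$ and height at most
$$C(T_j+3)\theta^2\le(C\kappa+o(1))\theta^{1+\alpha}.$$
Thus $K\in\mathcal K_\alpha$ for small $\kappa$, and $\varphi(-3/4)\le3/4$. □

### 6.2 | The disc

*Proof of Theorem 3(c).* Let $K$ be the closed unit disc, $\theta=2\pi/(3n)$ and $b_j=e^{3\mathrm ij\theta}$. On each chord, use rescaled Cartesian coordinates in which $b_j=(0,0)$, $b_{j+1}=(3,0)$, and $y$ increases toward the center of $K$. One unit has length $(1+o(1))\theta$.

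For $0\le k\le k_*=\lfloor\frac14\log_2n\rfloor$, put $s_k=2^{-k}n^{-1/4}$ and
$$a_k=(1,-s_k)\ \text{ for even }k,\qquad a_k=(2,-s_k)\ \text{ for odd }k.$$
These points pass, because $s_k\ge n^{-1/2}$ while the arc over the chord has $|y|=O(1/n)$. The pilot consists of the vertices, the origin, the fence at angles $i\theta$, all the $b_j$, and $a_0,a_1$ on every chord.

Suppose each chord carries an initial segment $a_0,\dots,a_k$, where $1\le k\le k_*$ may depend on the chord. The sample is then a comb. Fix a chord and, by symmetry, assume that $a_k=(2,-s)$ and $a_{k-1}=(1,-2s)$. We certify two triangles.

The circle through $b_j,a_k,b_{j+1}$ also passes through $(1,-s)$. On the outer side of the chord, its disc is a thin segment over $0\le x\le3$ containing no other sample. On the inner side, its disc lies in the interior of $K$, where the only sample is the origin. Its radius is $O(n^{-1/2})$ in the original units, so it misses the origin.

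The point $a_{k-1}$ lies outside this circle and on the outer side of the line $b_ja_k$. On the inner side of that line, the disc through $b_j,a_{k-1},a_k$ therefore lies inside the first open disc. On the outer side it is a thin segment over $0\le x\le2$, again containing no other sample.

These triangles give caps for both passing tips. By Lemma 3, the only long mixed edge on this chord is $b_ja_k$. Its midpoint is $a_{k+1}$, and its length $\sqrt{4+s_k^2}$ decreases strictly with $k$. SIEVE thus always serves a chord with the smallest $k$. Its first $n(k_*-1)$ steps all have length $(2+o(1))\theta$, and Lemma 3 gives the error bound. □

## 7 | CONCLUSIONS

For a noise-free pass/fail response and $\lambda\ge\Delta$, SIEVE drives its mixed edges to length zero for every failure region kept away from the boundary of the domain. Its speed is limited by fronts of midpoints that advance only about $h^2$ per sweep. A $C^{1,\alpha}$ boundary leaves room for an advance of $h^{1+\alpha}$, which accounts for the exponent $d-\alpha$. In the plane we determined the worst-case order for every $\alpha\in[0,1]$ and for unrestricted regions.

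Two questions remain open. We do not know whether the upper bounds are sharp for $d\ge3$. We also do not know whether the planar lower bounds can be attained from a pilot of bounded size.

## REFERENCES

1. Benevento A, Ahadi P, Gupta S, Pacella M, Paynabar K. Sequential sampling for functional estimation via SIEVE. *Qual Reliab Eng Int*. 2024;40:3253-3279.
2. Takikawa S, Foord-Kelcey L, Oxford O, Vining N, Sheffer A. ADS: random sampling of occupancy functions using adaptive Delaunay scaffolding. *arXiv:2605.03235*; 2026.
3. Tinarrage R. Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. *arXiv:2606.25854*; 2026.
4. Rivara MC. New longest-edge algorithms for the refinement and/or improvement of unstructured triangulations. *Int J Numer Methods Eng*. 1997;40:3313-3324.
5. Ruppert J. A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *J Algorithms*. 1995;18:548-585.
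6. Üngör A. Off-centers: a new type of Steiner points for computing size-optimal quality-guaranteed Delaunay triangulations. *Comput Geom*. 2009;42:109-118.
7. Boissonnat JD, Oudot S. Provably good sampling and meshing of surfaces. *Graph Models*. 2005;67:405-451.
8. Korostelev AP, Tsybakov AB. *Minimax Theory of Image Reconstruction*. Springer; 1993.
9. Castro RM, Nowak RD. Minimax bounds for active learning. *IEEE Trans Inf Theory*. 2008;54:2339-2353.
10. Locatelli A, Carpentier A, Kpotufe S. An adaptive strategy for active learning with smooth decision boundary. *arXiv:1711.09294*; 2017.
11. Darboux G. Sur un problème de géométrie élémentaire. *Bull Sci Math Astron*. 1878;2:298-304.

## APPENDIX A: PROOF OF THEOREM 2

Write $\delta(p)=\operatorname{dist}(p,\partial K)$. By homogeneity, $\{|\varphi-1|\le s\}$ has volume $O(s)$ for bounded $s$. Together with Lemma 2, this proves the error bound, which is trivial when $\ell_t\ge1/(10M)$. Since $|\varphi-1|\le M\delta$, it also gives
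$$\operatorname{vol}\{p\in\Omega:\delta(p)\le s\}\le Cs.\tag{A1}$$

Theorem 1 bounds the number of steps longer than $\ell_*=1/(8M^2)$ by a constant. Fix $\ell\le\ell_*$ and consider the finite set
$$I=\{t:\ell/2<\ell_t\le\ell\}.$$
Assume it is nonempty, let $t_0=\min I$, and put $\psi=\ell^2/(\ell+\delta)$. We show that the steps in $I$ can lower $g_t$ on their tubes only within a narrow range.

*Upper end of the range.* We claim that
$$g_{t_0}\le\delta+C(\ell^{1+\alpha}+\psi).\tag{A2}$$
Let $q$ be a point of $\partial K$ nearest to $p$. Lemma 2 gives $g_{t_0}(p)\le\delta+4M\ell$, which suffices if $\alpha=0$ or $\delta\le\ell$.

Otherwise $p=q+\sigma\delta\nu$, where $\sigma=\pm1$ and $\nu=\nabla\varphi(q)/\|\nabla\varphi(q)\|$. Lemma 2 supplies samples of both kinds, so we can choose $x\in X_{t_0}$ with
$$\|x-q\|\le4M\ell,\qquad\sigma(\varphi(x)-1)\ge0.$$
The segment $qx$ stays at least $1/(2M)$ from the origin. Also $\|\nabla\varphi(q)\|\ge2/3$, because $\nabla\varphi(q)\cdot q=1$. Taylor's formula therefore gives $\sigma\nu\cdot(x-q)\ge-C\ell^{1+\alpha}$, and so
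$$\|p-x\|^2\le\delta^2+C\delta\ell^{1+\alpha}+C\ell^2.$$
Taking square roots and using $\delta>\ell$ proves (A2).

*Lower end of the range.* If $t\in I$ and $p\in U_t$, then (2) gives
$$g_{t+1}(p)\ge\delta-\min\{\ell,\ell^2/\delta\}\ge\delta-2\psi.\tag{A3}$$

*Counting.* For fixed $p$, use the monotonicity of $g_t(p)$ and apply (A3) at the last $t\in I$ with $p\in U_t$, if there is one. With (A2), this yields
$$\sum_{t\in I}\mathbf 1_{U_t}(p)\,\bigl(g_t(p)-g_{t+1}(p)\bigr)\le C\bigl(\ell^{1+\alpha}+\psi(p)\bigr).$$
By (A1) and a dyadic decomposition in $\delta$, we have $\int_\Omega\psi\le C\ell^2\log(1/\ell)$. Integrating over $\Omega$ and applying (1), we obtain
$$|I|\le C\bigl(\ell^{-(d-\alpha)}+\ell^{-(d-1)}\log(1/\ell)\bigr).$$
Summing over the values $\ell=2^{-i}\ell_*$ that exceed $h$ completes the proof. □

## APPENDIX B: PROOF OF LEMMA 3

Diametral discs certify three kinds of edges: those between consecutive fence points, those from a fence point to its foot, and those between consecutive points of a column.

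The edge between adjacent feet is also certified, as is the edge between adjacent tips of a tooth. In both cases, take the disc through the two points whose center is displaced by $\theta/4$ from their midpoint, away from the columns. Its radius is less than $0.6\theta$. Each of the two columns leaves its endpoint at an obtuse angle to the direction of the center, so its other points are outside the disc. All remaining samples are more than $0.7\theta$ from the center.

These edges divide $\mathcal D$ into the exterior of the fence, near-squares of side $(1+o(1))\theta$ between the fence and the feet, strips between adjacent columns of teeth, and an inner region. No Delaunay edge crosses a certified edge.

A square with a failing foot contains a mixed triangle of area at least $c\theta^2$. On this triangle, $|\hat f-f|\ge\min\{\hat f,1-\hat f\}$ has integral at least $c\theta^2$. There are at least $c/\theta$ such squares, which proves the error bound.

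Edges outside the fence are not mixed, and edges in the squares have length at most $(\sqrt2+o(1))\theta$.

Suppose an edge $uv$ across a strip is longer than $3\theta/2$, with $|u|\ge|v|$. Then $|u|-|v|>\theta$, so $u$ is not a tip and $v$ is not a foot. The strip is then a convex quadrilateral, and $uv$ makes an angle less than $\pi/3$ with both columns. The next sample inward from $u$ and the next sample outward from $v$ thus lie in the open disc with diameter $uv$, on opposite sides of $uv$. Every disc with $u,v$ on its boundary contains one of them in its interior, a contradiction.

Finally, a mixed edge entering the inner region must start at a passing tip $v$. The edges to the two adjacent tips divide a neighborhood of $v$ into two sectors. One is covered by strips and squares, and contains the certified edge leading outward from $v$. That edge does not end at a tip, so the cap must fill the other sector. The mixed edge therefore belongs to the cap. □

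## APPENDIX C: PROOF OF LEMMA 4

We use induction on the steps. Suppose the run has been as described so far. By (3), the sample is a comb, and the $A$- and $B$-columns of each cell in $J$ form a tooth. During round $k$, each such cell is in one of four states.

- **I.** It awaits its visit.
- **II.** It has just received the passing point $A_k^j$.
- **III.** It has also received $B^j_{k+1}$.
- **IV.** It has received the failing point $A^j_{T_j}$ and is finished.

*Local coordinates.* Fix a cell. If it is in state IV, let $k$ denote $T_j$ in the local computations. Apply the similarity that fixes the origin and sends $A_k^j$ to 1, reversing orientation if $k$ is odd. Write $z=\exp(\mathrm i\theta x-\theta^2y/3)$, and call $y$ the height. By (3), the limiting coordinates $(x,y)$ are
$$A^j_{k+i}\to(0,5i)\text{ or }(1,5i),\qquad B^j_{k+i}\to(-1,5i+2)\text{ or }(2,5i+2),$$
for even or odd $i$, respectively. The other cells are translates by multiples of 5 in $x$. The points $E$ have $x\equiv3\pmod5$ and $y\le-10$.

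In state II we have $T_{j\pm1}\ge T_j-1\ge k$. Hence $B_k^{j+(-1)^k}$ has been sampled, and it is the tip at $(4,2)$.

Table C1 lists the triangles that will form the caps. Each is named by the abscissas of its three tips, and $P$ is the parabola through those tips.

**TABLE C1** Cap triangles.

| State | Tip heights at $x=-1,0,1,2$ | Triangle | $P(x)$ | $P(-1),P(0),\dots,P(4)$ |
|---|---|---|---|---|
| I | $2,-10,-5,-3$ | $(-1,0,1)$ | $(17x^2-7x-20)/2$ | $2,-10,-5,17,56,112$ |
| I | $2,-10,-5,-3$ | $(-1,1,2)$ | $(11x^2-21x-20)/6$ | $2,-\frac{10}3,-5,-3,\frac83,12$ |
| II | $2,0,-5,-3$ | $(-1,0,4)$ | $(x^2-3x)/2$ | $2,0,-1,-1,0,2$ |
| II | $2,0,-5,-3$ | $(0,2,4)$ | $(2x^2-7x)/2$ | $\frac92,0,-\frac52,-3,-\frac32,2$ |
| II, IV | $2,0,-5,-3$ | $(0,1,2)$ | $(7x^2-17x)/2$ | $12,0,-5,-3,6,22$ |
| III | $2,0,-5,7$ | $(-1,0,2)$ | $(11x^2-x)/6$ | $2,0,\frac53,7,16,\frac{86}3$ |
| III | $2,0,-5,7$ | $(0,1,2)$ | $(17x^2-27x)/2$ | $22,0,-5,7,36,82$ |

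*All other column points lie strictly below $P$ in the limit.* For $-1\le x\le3$, this can be read from the table.

In states I–III, all heights are at most 7. They are at most $2$, $0$ and $-10$ at $x=4$, $5$ and $-2$, respectively, so the table also settles $x=4$. Let $Q(x)=(x^2-3x)/2$. In each row, $P-Q$ is convex, nonpositive at 0, and nonnegative at $-1$ and $4$. Hence $P\ge Q$ outside $[-1,4]$. This suffices, since $Q(-2)=Q(5)=5$ and $Q\ge9$ at all integers farther out.

In state IV, a cell $i$ places away has lifetime at most $k+|i|$, so its heights are at most $5|i|+2$. Thus $y\le|x|+4$ for all column points. The required inequality $(7x^2-17x)/2>|x|+4$ holds for $x\le-2$ and for $x\ge4$.

*From parabolas to circles.* Define the exact quantities
$$\xi=\frac{\operatorname{Im}z}{\theta},\qquad\zeta=\frac{|z-1|^2}{\theta^2},\qquad\eta=\frac{3(1-|z|^2)}{2\theta^2}.$$
For bounded $(x,y)$ they tend to $x$, $x^2$ and $y$. The closed circumdisc of a listed triangle therefore has the form
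$$\eta\ge\beta_2\zeta+\beta_1\xi+\beta_0,\tag{C1}$$
where $(\beta_2,\beta_1,\beta_0)$ tends to the coefficients of $P$. In particular $\beta_2\ge1/2-o(1)$. These coefficients do not depend on $j$ or $k$.

Since $|\xi|\le\sqrt\zeta$, the right side of (C1) is at least $\zeta/4-C$. The fence and the vertices have $\eta\to-\infty$, so they lie outside the disc.

The height bounds above, with $\eta\le y$, give $\eta\le C(1+\sqrt\zeta)$ for every column point. A column point satisfying (C1) must therefore have bounded $(x,y)$. Only boundedly many positions remain, and for each of them the strict limiting inequality applies.

In case (b) we must also check the anchor. Here $\mu^k\to1$ and $|j|\le n/4$, so in the local frame it has modulus $3/4+o(1)$ and real part at most $o(1)$. After multiplication by $\theta^2$, the left side of (C1) tends to $21/32$, while the right side is at least $25/32-o(1)$. The anchor is outside the disc.

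All the listed triangles are thus certified. They provide caps for the passing tips, which are at $x=0,1$ in states I–III and at $x=1$ in state IV.

*The next step.* A cap edge between abscissas $x$ and $x'$ has length $(|x-x'|+o(1))\mu^k\theta$, where $\mu^k\ge9/10$. By Lemma 3, the mixed edges longer than $3\theta/2$ are exactly the following.

- In state I, the edge $A^j_{k-1}B^j_k$. Its length $L_k=(2+o(1))\mu^k\theta$ does not depend on $j$.
- In state II, the edge $A^j_kB_k^{j+(-1)^k}$, of length $(4+o(1))\mu^k\theta$, and the edge $A^j_kB^j_{k-1}$, of length $(2+o(1))\mu^k\theta$.
- In state III, the edge $A^j_kB^j_{k+1}$, of length exactly $\mu L_k<L_k$.

There are none in state IV.

If a cell is in state II, SIEVE bisects its longest edge and, by (4), samples $B^j_{k+1}$. Otherwise, as long as some cell is in state I, SIEVE chooses one such cell and samples $A^j_k$. When neither state remains, the cells in state III are in state I for round $k+1$. Every bisected edge is longer than $3\theta/2$, and $\ell_0=L_0$. This completes the induction. □
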